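# Regularized P₀ Box Constrained Variational Inequalities with Sparse, Bounded Data Are as Hard as the P-Matrix Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Smoothing Newton methods for box constrained variational inequalities with a $P_0$-function $F$ rely on the regularized function $F+\lambda I$. We ask how much easier the regularized problem is when $F(y)=My+q$ is affine of order $N$ and $\|M\|\le 1$. For $\lambda\ge1$ it is monotone. For every fixed rational $\lambda\in(0,1)$, we prove that it is polynomially equivalent to the general P-matrix linear complementarity problem (P-LCP), whose complexity is open. This holds even if the box is $[-1,1]^N$, each row and column of $M$ has at most four nonzeros, all entries come from a fixed finite set, and only a point within distance $1/4$ of the solution is required. In particular, a pseudo-polynomial algorithm for the P-LCP would give a polynomial one.

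For every fixed $\delta\in(0,1)$ the equivalence persists when $1-\lambda\le N^{-1+\delta}$, whereas a smoothing Newton method takes polynomial time when $1-\lambda=O(\log N/N)$. We prove the same two statements for absolute value equations, with the sign-real spectral radius in place of $1-\lambda$. We also show that this radius is NP-hard to approximate within the factor $N^{1-\delta}$.

**Key Words** variational inequality problem, $P_0$-matrix, regularization method, smoothing Newton method, sign-real spectral radius, computational complexity.

## 1 INTRODUCTION

Let $X=\prod_{i=1}^N[a_i,b_i]\subseteq\mathbb R^N$ be a box with $-\infty\le a_i<b_i\le+\infty$. The affine box constrained variational inequality problem BVIP$(M,q,X)$ asks for a point $y^*\in X$ with

$$(y-y^*)^T(My^*+q)\ge0\quad\text{for all } y\in X. \tag{1.1}$$

The case $X=\mathbb R^N_+$ is the linear complementarity problem LCP$(M,q)$. We call it a P-LCP when $M$ is a P-matrix.

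If $M$ is a $P_0$-matrix and $\lambda>0$, the regularized problem BVIP$(M+\lambda I,q,X)$ has exactly one solution. With $\Pi_X$ the projection onto $X$, this solution is characterized by

$$y=\Pi_X\big(-(My+q)/\lambda\big). \tag{1.2}$$

Regularization of $P_0$ problems was studied by Facchinei and Kanzow [5] and by Ravindran and Gowda [17]. Zhou, Sun and Qi [23] built it into a squared smoothing Newton method. They obtained global convergence for every continuously differentiable $P_0$-function with a nonempty and bounded solution set, and observed small iteration counts on most of their test problems. Their theory gives no bound on the total work.

The natural bound to hope for is that the regularized problem can be solved in time polynomial in the input size and in $\|M\|/\lambda$. Bounds of this kind hold for monotone problems. They also hold for discounted turn-based stochastic games, where the discount acts as the regularization [10].

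For the P-LCP itself no polynomial algorithm is known. It is not NP-hard unless NP = coNP [16], it lies in the class UEOPL [6], and discounted games and ARRIVAL reduce to it [13, 11]. Interior point methods solve it in time polynomial in the input size and the handicap of $M$ [14]. E.-Nagy and Végh [4] replaced the handicap by its best value under scaling. Ma, Végh and Vladu [15] reduced the dependence on the handicap to a square root. The handicap, however, can be exponential in $N$ even when the entries of the matrix are small.

A second measure of regularity comes from the absolute value equation

$$z=A|z|+c. \tag{1.3}$$

This equation is a P-LCP when the sign-real spectral radius $\rho_0^S(A)$ of Rump [19] is less than one. The usual convergence results need stronger conditions, such as $\rho(|A|)<1$ [18]. One may hope that a margin such as $\rho_0^S(A)\le1/2$ already makes (1.3) tractable.

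We show that either hope, if true, would put the whole P-LCP in polynomial time, and we determine how large a margin does help. Let $\delta\in(0,1)$ be fixed.

| Problem | Polynomial time | Equivalent to the P-LCP |
|---|---|---|
| (1.2) with $M\in P_0$, $\lVert M\rVert\le1$ | $1-\lambda=O(\log N/N)$ | $1-\lambda\le N^{-1+\delta}$, or any fixed rational $\lambda\in(0,1)$ |
| (1.3) | $\rho_0^S(A)=O(\log N/N)$ | $\rho_0^S(A)\le N^{-1+\delta}$ |

For fixed $\lambda$, the hard instances of (1.2) have constant entry size, sparsity and box width, and the required distance to the solution is a constant too. The equivalences are relative to the P-LCP. We do not prove that the P-LCP is hard.

The main step is a sparse normal form. For linear programming, such forms are obtained by writing each row as a circuit of additions and doublings; see Itai [12]. For the P-LCP this fails, because a principal submatrix deletes an arbitrary set of gates, and what remains can have a negative determinant. We construct circuits in which every deletion only rescales whole rows and columns of the original matrix, up to a negligible error.

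A block cyclic matrix then turns an exponentially small regularization parameter into a constant one. Its scalar case is essentially the example with which Rump [20] showed that a factor $N$ is unavoidable in his bounds for the componentwise distance to singularity.

Section 2 collects definitions and basic facts. The normal form is constructed in section 3 and the equivalences are proved in section 4. Section 5 contains the smoothing Newton method, and section 6 some closing remarks.

We use the following notation. The symbol $\|\cdot\|$ stands for the Euclidean vector norm and the spectral matrix norm, and $\|\cdot\|_1,\|\cdot\|_\infty$ have their usual meanings. Absolute values, minima and maxima of vectors are taken componentwise. The principal submatrix of $M$ on an index set $S$ is $M_{SS}$, and the empty matrix has determinant one.

## 2 SOME PRELIMINARIES

**Definition 2.1** A square matrix is a *P-matrix* (*$P_0$-matrix*) if all its principal minors are positive (nonnegative).

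**Definition 2.2** A pair $(M,q)$ is *elementary* if

(a) all entries of $M$ and $q$ lie in $\{0,\pm\frac18,\pm\frac14,\pm\frac12,\pm1\}$;

(b) every row and every column of $M$ has at most four nonzero entries;

(c) $\|M\|_1\le1$ and $\|M\|_\infty\le1$, so that $\|M\|\le1$.

**Definition 2.3** The *sign-real spectral radius* $\rho_0^S(A)$ is the largest modulus of a real eigenvalue of $A\Sigma$, as $\Sigma$ ranges over the diagonal matrices with diagonal entries $\pm1$.

All computational problems below have rational data written in binary. Conditions such as "$M$ is a P-matrix" are promises on the input. A *reduction* consists of two polynomial time maps. The first maps instances to instances and preserves the promise, and the second recovers a solution.

We shall often use the expansion

$$\det(M+\operatorname{diag}(d))=\sum_S\det M_{SS}\prod_{i\notin S}d_i. \tag{2.1}$$

It shows that $M$ is a $P_0$-matrix if and only if $\det(M+D)\ge0$ for every diagonal $D\ge0$. In that case $M+\lambda I$ is a P-matrix for $\lambda>0$, and its principal minors are at least those of $M$. Moreover, for diagonal $D_1,D_2\ge0$, the matrix $D_1MD_2$ is a $P_0$-matrix and $\det(I+D_1MD_2)\ge1$.

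The next lemma is standard. We include the construction because we need the size of its entries.

**Lemma 2.1** *If $M$ is a P-matrix, then BVIP$(M,q,X)$ reduces to a P-LCP and has a unique solution.*

**Proof.** Eliminate the variables without finite bounds by a Schur complement. Then change signs and translate so that every $a_i=0$. These operations preserve the P-property [3]. Let $J=\{i: b_i<\infty\}$ and write $y=u-v$, where $v_i=0$ for $i\notin J$. The solutions of (1.1) correspond to those of

$$0\le u\perp M(u-v)+q+v\ge0,\qquad 0\le v_J\perp (b-u+v)_J\ge0. \tag{2.2}$$

Consider a principal submatrix of the matrix of (2.2). If it contains $v_i$ but not $u_i$, then row $v_i$ is a unit row and $v_i$ can be dropped.

If it contains both, add column $u_i$ to column $v_i$. Column $v_i$ now has the single entry $1$, in row $u_i$, and row $v_i$ has the single entry $-1$, in column $u_i$. So both indices can be dropped without changing the determinant.

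Thus every principal minor is a principal minor of $M$. Hence (2.2) is a P-LCP, and it has a unique solution [3]. ∎

The following error bound uses the argument of Chen and Xiang [2].

**Lemma 2.2** *Suppose that all principal minors of $M$ are at least $d\in(0,1]$, and that $\|M\|_\infty\le h$ with $h\ge1$. If $y^*$ solves BVIP$(M,q,X)$, then for every $y\in\mathbb R^N$,*

$$\|y-y^*\|_\infty\le Nh^{N-1}d^{-1}\,\|y-\Pi_X(y-My-q)\|_\infty .$$

**Proof.** For any $x,x'$ there is a diagonal matrix $C$ with

$$\Pi_X(x)-\Pi_X(x')=C(x-x'),\qquad 0\le C\le I. \tag{2.3}$$

Hence the residual on the right equals $(I-C+CM)(y-y^*)$ for such a $C$. The determinant of $I-C+CM$ is a convex combination of principal minors of $M$, so it is at least $d$. The rows of this matrix have $\ell_1$-norm at most $h$, so its cofactors have modulus at most $h^{N-1}$. ∎

**Lemma 2.3** [19] *Let $A\in\mathbb R^{N\times N}$ and $\rho>0$.*

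*(i) $\rho_0^S(A)\le\rho$ if and only if $I-A\Delta$ is nonsingular for every diagonal $\Delta$ with $\|\Delta\|<1/\rho$.*

*(ii) Let $\zeta(A)$ be the maximum of $|A_{i_1i_2}A_{i_2i_3}\cdots A_{i_li_1}|^{1/l}$ over all $l\ge1$ and all distinct $i_1,\dots,i_l$. Then*

$$\zeta(A)/(3+2\sqrt2)\le\rho_0^S(A)\le N\zeta(A).$$

Part (i) follows from the fact that $\det(I-A\Delta)$ is affine in each diagonal entry of $\Delta$. Part (ii) is [19, Theorem 5.5].

Our reductions start from a P-LCP of order $n$ with integer data satisfying $|M_{ij}|,|q_i|<2^b$. Put

$$\ell:=n(n+b).$$

Then $\|M\|_1$, $\|M\|_\infty$, $\|q\|_\infty$ and the moduli of all subdeterminants of $[M\ \ q]$ are at most $2^\ell$. For each matrix $M+sI$ with $0\le s\le1$, the factor in Lemma 2.2 can be taken to be $2^\ell$. By Cramer's rule, the solution $x^*$ satisfies

$$x_j^*=0\quad\text{or}\quad 2^{-\ell}\le x_j^*\le2^\ell,\qquad j=1,\dots,n. \tag{2.4}$$

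It suffices to find the support $S$ of $x^*$, since $x_S^*=-M_{SS}^{-1}q_S$.

## 3 A SPARSE NORMAL FORM

A *network* is a linear system $y=By+f$, with one equation for each variable, together with a box $X$. Its associated problem is $y=\Pi_X(By+f)$, that is, BVIP$(I-B,-f,X)$. To *delete* a variable means to drop its equation and to replace the variable by zero elsewhere. The principal minors of $I-B$ are the determinants of the systems obtained by deletions.

Fix integers $K>m\ge1$. An *adder* has inputs $v_1,\dots,v_m$, variables $r_1,\dots,r_K,s_1,\dots,s_K$, and equations

$$r_k=r_{k-1},\qquad s_k=\tfrac12(s_{k+1}+r_k+v_k),\qquad k=1,\dots,K. \tag{3.1}$$

Here $r_0$ means $s_1$, $s_{K+1}=0$, and $v_k=0$ for $k>m$. The *outputs* are $r_1,\dots,r_m$. Put

$$\sigma(v):=\sum_{k=1}^m2^{-k}v_k .$$

**Lemma 3.1** *Delete any set of variables of an adder. The remaining system has a positive determinant, and one of the following holds.*

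*(i) There is a $\theta\in(0,1]$ such that, for every $v$, all outputs equal $\theta\,2^K\sigma(v)$.*

*(ii) For every $v$, all outputs have modulus at most $2^m\|v\|_\infty$.*

*If nothing is deleted, then (i) holds with $\theta=1$, and every variable has modulus at most $2^K|\sigma(v)|+\|v\|_\infty$.*

**Proof.** Let $p\in\{0,\dots,K\}$ be maximal such that $s_1,\dots,s_p$ are present. Let $d\in\{0,\dots,p\}$ be maximal such that $r_1,\dots,r_d$ are present. If $p=0$, the system is triangular with unit diagonal and all outputs vanish.

Suppose that $p\ge1$, and write $t=s_1$. The equations of the other variables, in the order $r_1,\dots,r_K,s_K,\dots,s_2$, are triangular with unit diagonal. They give $r_k\in\{0,t\}$ for all $k$, with $r_k=t$ for $k\le d$ and $r_k=0$ for $d<k\le p$. After substitution, the equation of $s_1$ becomes

$$t=(1-2^{-d})\,t+\sum_{k\le p}2^{-k}v_k .$$

So the determinant is $2^{-d}$, and $t=2^d\sum_{k\le p}2^{-k}v_k$. If $d\ge m$, then (i) holds with $\theta=2^{d-K}$. Otherwise (ii) holds.

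Without deletions we have $d=K$ and $s_k=\sum_{l=k}^K2^{k-l-1}(t+v_l)$, which proves the last claim. ∎

Thus a deletion can corrupt the sum, or make two outputs differ, only by removing nearly all of the gain $2^K$.

Now let an integer P-LCP $(M,q)$ be given, with $n,b,\ell$ as in section 2. Write the entries of $[M\ \ q]$ in binary:

$$[M\ \ q]_{ij}=\sum_{e=0}^{b-1}\epsilon_{ije}2^e,\qquad \epsilon_{ije}\in\{0,\pm1\}.$$

Choose

$$m:=(n+1)b,\qquad g:=3\ell+4,\qquad u:=g+2\ell+3,$$

$$K:=2m+g+3+n(g+\ell+1),$$

and

$$P_j:=2K-1-jb-g\quad(j\le n),\qquad P_{n+1}:=2K-1-m-g+u.$$

The network has main variables $x_1,\dots,x_n\in[0,2]$. The symbol $x_{n+1}$ denotes the constant $1$. All other variables range over $[-1,1]$. The equations are as follows.

1. *Attenuators.* For each $j\le n+1$ there is a chain of $P_j$ variables. The first equals $x_j/2$, and each further one equals half its predecessor.
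2. *Column adders.* For each $j\le n+1$ there is an adder whose input $v_1$ is the last variable of attenuator $j$. Its other inputs are zero.
3. *Row adders.* For each $i\le n$ there is an adder whose input $v_{jb-e}$ is $\epsilon_{ije}$ times an output of column adder $j$. Since $nb\le m$, we can use every output at most once. Denote the first output of row adder $i$ by $t_i$.
4. *Feedback.* The equation of $x_i$ is $x_i=-t_i$.
5. *Amplifiers.* For each $j\le n$ there is a chain of $u+\ell$ variables. The first equals $2x_j$, and each further one equals twice its predecessor. Denote the last one by $o_j$.

Write this network as $y=By+f$.

**Lemma 3.2** *$I-B$ is a P-matrix.*

**Proof.** Delete any set of variables, and let $S$ index the main variables that remain. We may set the constant $x_{n+1}$ to zero. The amplifiers feed no other part of the network and contribute the factor one to the determinant.

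The attenuators, column adders and row adders, in this order, form a block triangular system. Its diagonal blocks have positive determinants by Lemma 3.1. Eliminating them gives a linear map $t=Gx$. It remains to show that $\det(I+G_{SS})>0$.

For $j\le n$, the input of column adder $j$ is either $2^{-P_j}x_j$ or zero, and $2^{-P_j}\le2^{m+g+1-2K}$. By Lemma 3.1, there is a $\theta'_j\in[0,1]$ such that each output of this adder differs from

$$\theta_j'\,2^{jb+g-K}x_j$$

by at most $2^{2m+g+1-2K}|x_j|$. Here $\theta_j'=0$ if the attenuator is broken or case (ii) occurs. In all cases the outputs have modulus at most $2^{m+g+1-K}|x_j|$.

Now apply Lemma 3.1 to row adder $i$, taking $\theta_i=0$ in case (ii). The weight of the input $v_{jb-e}$ in $\sigma(v)$ is $2^{e-jb}$, so in both cases

$$\Big|t_i-2^g\theta_i\sum_{j\le n}M_{ij}\theta'_jx_j\Big|\le2^{2m+g+2-K}\|x\|_\infty .$$

Hence $I+G_{SS}=H+E$, where

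$$H=I+2^g\big(\operatorname{diag}(\theta)\,M\operatorname{diag}(\theta')\big)_{SS},\qquad \|E\|_\infty\le2^{2m+g+2-K}.$$

By (2.1), $\det H\ge1$. Also $\|H\|_\infty\le2^{g+\ell+1}$, so the cofactor formula gives $\|H^{-1}\|_\infty\le2^{n(g+\ell+1)}$. By the choice of $K$, we have $\|H^{-1}E\|_\infty\le1/2$. Therefore $H+sE$ is nonsingular for $0\le s\le1$, and $\det(H+E)>0$. ∎

**Lemma 3.3** *At the solution of $y=\Pi_X(By+f)$, we have $o_j\le1/16$ if $x_j^*=0$, and $o_j\ge15/16$ if $x^*_j>0$.*

**Proof.** By Lemmas 2.1 and 3.2 the solution is unique, so it suffices to exhibit it.

Let $\hat x$ solve LCP$(M+2^{-g}I,q)$. The residual of $x^*$ in this problem is at most $2^{\ell-g}$. Lemma 2.2 therefore gives

$$\|\hat x-x^*\|_\infty\le2^{2\ell-g}=2^{-\ell}/16. \tag{3.2}$$

In particular $\|M\hat x+q\|_\infty\le2^{2\ell+2}$.

Put $x=2^{-u}\hat x$, and give the attenuators and adders the values prescribed by their linear equations. Then

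$$t=2^g(Mx+2^{-u}q)=2^{g-u}(M\hat x+q),\qquad\|t\|_\infty\le\tfrac12 .$$

By (1.2), $\hat x=\max\{0,-2^g(M\hat x+q)\}$. Hence $x=\max\{0,-t\}$, which is the projection of $-t$ onto $[0,2]^n$.

The attenuator variables have modulus at most $1/2$. The outputs of the column adders have modulus at most $2^{m+g-K}\le1/2$. By the last claim of Lemma 3.1, all adder variables lie in $[-1,1]$. So their projected equations hold.

Finally, define the amplifier variables successively by their projected equations. This gives $o_j=\min\{1,2^\ell\hat x_j\}$, and the claim follows from (2.4) and (3.2). ∎

**Theorem 3.1** *From an integer P-LCP of order $n$ with solution $x^*$, one can construct in polynomial time an elementary pair $(Q,c)$ of order $\nu$ and indices $i_1,\dots,i_n$ with the following properties.*

*(i) $Q$ is a P-matrix.*

*(ii) The solution $y^*$ of BVIP$(Q,c,[-1,1]^\nu)$ satisfies $y^*_{i_j}\le1/16$ if $x_j^*=0$, and $y^*_{i_j}\ge15/16$ if $x_j^*>0$.*

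**Proof.** The network has $O(nK)$ variables. The matrix $B$ has zero diagonal and entries in $\{0,\pm\frac12,\pm1,2\}$. Each of its rows and columns has at most three nonzero entries, whose moduli sum to at most $5/2$.

Substitute $x_j=1+\xi_j$ for $j\le n$. The box becomes $[-1,1]^\nu$, and $f$ becomes a vector $f'$ with entries in $\{0,\frac12,-1,2\}$. Take $Q=(I-B)/4$ and $c=-f'/4$, and let $i_j$ be the index of $o_j$. Lemmas 3.2 and 3.3 give (i) and (ii). ∎

**Corollary 3.1** *The P-LCP reduces to the P-LCP with integer data of modulus at most 16. Hence it has a polynomial time algorithm if it has a pseudo-polynomial one.*

**Proof.** Translate the cube in Theorem 3.1 to $[0,2]^\nu$, apply (2.2), and multiply the data by 8. ∎

## 4 HARDNESS OF THE REGULARIZED PROBLEM

For a square matrix $Q$ and an integer $L\ge2$, define the $L\times L$ block matrix

$$T_L(Q):=\begin{pmatrix}0&-I&&\\ &\ddots&\ddots&\\ &&0&-I\\ Q&&&0\end{pmatrix}.$$

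For a vector $c$, let $\bar c:=(0,\dots,0,c)$ be the corresponding block vector.

**Lemma 4.1** *(i) For diagonal matrices $D_1,\dots,D_L$,*

$$\det\big(T_L(Q)+\operatorname{diag}(D_1,\dots,D_L)\big)=\det(Q+D_1\cdots D_L). \tag{4.1}$$

*In particular, $T_L(Q)$ is a $P_0$-matrix if $Q$ is.*

*(ii) If $(Q,c)$ is elementary, so is $(T_L(Q),\bar c)$.*

*(iii) Let $X=[-1,1]^\nu$ and $0<\lambda\le1$. If $(y^1,\dots,y^L)$ solves BVIP$(T_L(Q)+\lambda I,\bar c,X^L)$, then $y^1$ solves BVIP$(Q+\lambda^LI,c,X)$.*

**Proof.** (i) By continuity we may assume that $D:=D_1\cdots D_{L-1}$ is nonsingular. The submatrix formed by the first $L-1$ block rows and columns has determinant $\det D$. Its Schur complement is $D_L+QD^{-1}$. This gives (4.1), and the second claim follows from (2.1).

(ii) Each block row and each block column contains just one of the blocks $-I$ and $Q$.

(iii) By (1.2),

$$y^j=\Pi_X(y^{j+1}/\lambda)\quad(j<L),\qquad y^L=\Pi_X\big(-(Qy^1+c)/\lambda\big).$$

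Since $\Pi_X(\Pi_X(v)/\lambda)=\Pi_X(v/\lambda)$, we get $y^1=\Pi_X(-(Qy^1+c)/\lambda^L)$. ∎

The same matrix produces absolute value equations. Let $(M,q)$ be integer data of order $n$, with $\ell$ as in section 2, and assume that $\det(I+M)>0$. Put $\kappa:=4\ell+4$. For an integer $L\ge2\kappa$, let

$$\eta:=\kappa/L,\qquad T:=T_L(M),\qquad A:=-\eta(I+T)^{-1}T,\qquad c:=-(I+T)^{-1}\bar q. \tag{4.2}$$

These are well defined, since $\det(I+T)=\det(I+M)$ by (4.1).

**Lemma 4.2** *(i) If $M$ is a $P_0$-matrix, then $\rho_0^S(A)\le\eta$.*

*(ii) If $M$ is not a $P_0$-matrix, then $\rho_0^S(A)>1$.*

*(iii) If $M$ is a P-matrix, then the solution of LCP$(M,q)$ can be computed in polynomial time from a solution of $z=A|z|+c$.*

**Proof.** Put $\tau:=(1+\eta)^{-L}$. Then $(1-\eta)^L\le\tau\le2^{-\kappa}$. For diagonal $\Delta$,

$$I-A\Delta=(I+T)^{-1}\big(I+T(I+\eta\Delta)\big). \tag{4.3}$$

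(i) If $\|\Delta\|<1/\eta$, then $I+\eta\Delta$ is a positive diagonal matrix. As $T$ is a $P_0$-matrix, (4.3) is nonsingular. Now apply Lemma 2.3(i).

(ii) Choose $S$ with $\det M_{SS}\le-1$. Let $\Sigma$ be diagonal, with entries $1$ on $S$ and $-1$ elsewhere, and let $\Delta=\operatorname{diag}(\Sigma,\dots,\Sigma)$. Applying (4.1) with $D_j=(I+\eta\Sigma)^{-1}$ gives

$$\det\big(I+T(I+\eta\Delta)\big)=\det\big(I+M(I+\eta\Sigma)^L\big)=\sum_J g_J\det M_{JJ},$$

where $g_J=\prod_{i\in J}(1+\eta\Sigma_{ii})^L$.

For $J\ne S$ we have $g_J\le\tau g_S$. So the sum is at most $g_S(-1+2^{n+\ell}\tau)<0$. By (4.3), $\det(I-A\Delta)<0$, and $A\Delta$ has a real eigenvalue greater than one.

(iii) Let $\varphi(z)=z+\eta|z|$. The equation is equivalent to $z+T\varphi(z)+\bar q=0$, that is,

$$z^j=\varphi(z^{j+1})\quad(j<L),\qquad z^L=-\big(M\varphi(z^1)+q\big).$$

Put $x=\varphi(z^1)$ and $w=Mx+q$. Then $x$ is obtained by applying $\varphi$ to $-w$ exactly $L$ times. Thus $x_i=-(1-\eta)^Lw_i$ if $w_i\ge0$, and $x_i=-(1+\eta)^Lw_i$ if $w_i\le0$. In both cases

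$$|\min\{x_i,w_i\}|\le\tau\max\{|x_i|,|w_i|\}\le2^\ell\tau(\|x\|_\infty+1).$$

For $e:=\|x-x^*\|_\infty$, Lemma 2.2 yields $e\le2^{2\ell}\tau(e+2^{\ell+1})$. Hence $e\le2^{-\ell}/4$. By (2.4), the support of $x^*$ is $\{j:x_j>2^{-\ell}/2\}$. ∎

We can now state the main result. Problem (ii) is the affine case of the problem treated in [23].

**Theorem 4.1** *Fix a rational number $\lambda_0\in(0,1)$ and a number $\delta\in(0,1)$. Each of the following problems reduces to every other one.*

*(i) Solve a P-LCP.*

*(ii) Solve BVIP$(M,q,X)$, where $M$ is a $P_0$-matrix and the solution set is nonempty and bounded.*

*(iii) Given an elementary pair $(M,q)$ of order $N$ with $M$ a $P_0$-matrix, find a point within $\|\cdot\|_\infty$-distance $1/4$ of the solution of BVIP$(M+\lambda_0I,q,[-1,1]^N)$.*

*(iv) Solve problem (iii) with $\lambda_0$ replaced by an input $\lambda\in(0,1)$ satisfying $1-\lambda\le N^{-1+\delta}$.*

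*(v) Solve an equation (1.3) of order $N$ with $\rho_0^S(A)\le\min\{1/2,\,N^{-1+\delta}\}$.*

**Proof.** *Problem (i) reduces to the others.* It is a special case of (ii).

For (iii) and (iv), take $(Q,c)$ from Theorem 3.1 and put $\kappa':=4\nu+4$. For (iii), choose

$$\lambda=\lambda_0,\qquad L=\lceil\kappa'/(1-\lambda_0)\rceil.$$

For (iv), choose

$$L=(2\nu\kappa')^{\lceil1/\delta\rceil},\qquad \lambda=1-\kappa'/L.$$

In the second case $N=\nu L$ satisfies $N(1-\lambda)=\nu\kappa'\le N^\delta$. In both cases $L$ is polynomially bounded and $\lambda^L\le2^{-\kappa'}$.

By Lemma 4.1, $(T_L(Q),\bar c)$ is an admissible instance. The first block $y^1$ of its solution has residual at most $\lambda^L$ in BVIP$(Q,c,[-1,1]^\nu)$. Since $8Q$ is an integer P-matrix, the principal minors of $Q$ are at least $8^{-\nu}$. Lemma 2.2 gives

$$\|y^1-y^*\|_\infty\le\nu\,8^\nu\lambda^L\le1/16 .$$

So, at any point within distance $1/4$ of the solution, coordinate $i_j$ of the first block is at most $3/8$ if $x_j^*=0$, and at least $5/8$ otherwise. This reveals the support of $x^*$.

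For (v), use (4.2) with $L=(2n\kappa)^{\lceil1/\delta\rceil}$. Then $\eta\le1/2$, and $N=nL$ satisfies $N\eta=n\kappa\le N^\delta$. Parts (i) and (iii) of Lemma 4.2 give the reduction.

*The others reduce to (i).* These directions use standard arguments. For (iii) and (iv), apply Lemma 2.1.

For (v), splitting $z$ into its positive and negative parts gives an LCP with matrix $(I+A)^{-1}(I-A)$. Its principal minors have the form $\det(I-A\Sigma)/\det(I+A)$, with $\Sigma$ as in Definition 2.3. They are positive by Lemma 2.3(i) and continuity.

For (ii), call a *pattern* a choice, for each $i$, of one of the three conditions

$$y_i=a_i,\ F_i\ge0;\qquad y_i=b_i,\ F_i\le0;\qquad a_i\le y_i\le b_i,\ F_i=0,$$

where $F=(M+\lambda I)y+q$. For $\lambda>0$, the equations of a pattern determine $y$. By Cramer's rule, its inequalities become sign conditions on polynomials in $\lambda$ whose degrees and coefficients have polynomial size.

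By Cauchy's root bound, we can compute a $\lambda_1>0$ of polynomial size such that none of these polynomials has a root in $(0,\lambda_1]$ unless it vanishes identically. Solve the problem with $\lambda=\lambda_1$ by Lemma 2.1. A pattern of its solution remains valid for all $\lambda\in(0,\lambda_1]$.

Since the solution set of (1.1) is nonempty and bounded, the regularized solutions stay bounded as $\lambda\downarrow0$ [5, 17]. A limit point satisfies the same pattern with $\lambda=0$. Any point satisfying this pattern solves (1.1), and one can be found by linear programming. ∎

**Remark.** Suppose that some algorithm solves regularized $P_0$ problems in time $f\cdot N^{O(1)}$. Here $f$ may be any function of $\|M\|$, $\lambda$, the encoding length of a single entry or bound, the sparsity, and the required distance to the solution. By (iii), the P-LCP can then be solved in polynomial time.

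The convergence theory in [23] uses the $P_0$-property to keep the Newton matrices nonsingular, and leaves the singular case open. Our construction also shows that the amount of regularization needed to restore this property cannot be estimated efficiently, even roughly, unless P = NP.

**Theorem 4.2** *Fix a rational number $\lambda\in(0,1)$ and a number $\delta\in(0,1)$. Unless P = NP, no polynomial time algorithm does either of the following.*

*(i) Given $M$ with $\|M\|\le1$, distinguish the case that $M$ is a $P_0$-matrix from the case that $M+\lambda I$ is not a $P_0$-matrix.*

*(ii) Given $A$ of order $N$, distinguish $\rho_0^S(A)\le N^{-1+\delta}$ from $\rho_0^S(A)>1$.*

**Proof.** Deciding whether an integer matrix $M$ is a $P_0$-matrix is coNP-complete [22]. Let $M$ be an instance of order $n$.

(i) Put $Q=2^{-\ell}M$, and choose $L=O(\ell)$, $L\ge2$, with $\lambda^L\le2^{-3\ell-1}$. Then $\|T_L(Q)\|\le1$. If $M$ is a $P_0$-matrix, so is $T_L(Q)$.

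If instead $\det M_{SS}\le-1$ for some $S$, then (2.1) gives

$$\det(M_{SS}+2^\ell\lambda^LI)\le-1+2^{n+2\ell}\lambda^L<0.$$

So $\det(Q+\lambda^LI+D)<0$ for some diagonal $D\ge0$. Apply (4.1) with $D_1=\lambda I+\lambda^{1-L}D$ and $D_2=\dots=D_L=\lambda I$. It shows that $T_L(Q)+\lambda I$ is not a $P_0$-matrix.

(ii) If $\det(I+M)\le0$, then $M$ is not a $P_0$-matrix. Otherwise apply parts (i) and (ii) of Lemma 4.2 with $L=(2n\kappa)^{\lceil1/\delta\rceil}$. ∎

**Remark.** By Lemma 2.3(ii), a maximum cycle mean computation estimates $\rho_0^S$ within a factor $O(N)$. Theorem 4.2(ii) shows that the exponent of $N$ is optimal unless P = NP. Toker [21] and Fu [7] proved hardness of approximation for the real structured singular value, which also allows repeated parameters. By Lemma 2.3(i), $\rho_0^S$ is the special case in which no parameter is repeated.

## 5 A SMOOTHING NEWTON METHOD BELOW THE THRESHOLD

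Both (1.2) and (1.3) can be written as

$$E(x):=Ux+V\,\Pi_X(x)+f=0. \tag{5.1}$$

For (1.2), take $U=\lambda I$, $V=M$, $f=q$ and $y=\Pi_X(x)$. This is a scaled form of Robinson's normal equation. For (1.3), take $X=\mathbb R^N_+$, $U=I+A$, $V=-2A$ and $f=-c$.

**Assumption 5.1** Equation (5.1) has a solution $x^*$. Integers $\beta,\omega\ge1$ are given such that $\|U\|+\|V\|\le\omega$, and $\|(U+VC)^{-1}\|\le\beta$ for every diagonal $C$ with $0\le C\le I$.

We use the Gabriel–Moré smoothing function [8] with the uniform density,

$$p_i(\mu,x):=\frac12\int_{-1}^1\operatorname{mid}(a_i,b_i,x_i-\mu s)\,ds .$$

It is Lipschitz in $\mu$ with constant $1/2$. For $\mu>0$, the derivative $\partial p_i/\partial x_i$ lies in $[0,1]$ and is Lipschitz in $x_i$ with constant $1/(2\mu)$.

The method below is a short step, non-interior path following method of the usual kind; compare [1]. The new part of the analysis is the estimation of $\beta$.

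**Algorithm 5.1**

**Step 0.** Choose $\mu_0\ge\max\{1,\|E(0)\|\}$. Put $\tau:=1/(\omega\beta^2)$, $\theta:=\tau/(8\omega N)$, $x^0:=0$ and $k:=0$. Define

$$r:=\big(Vp(\mu_0,0)+f\big)/\mu_0,\qquad G(\mu,x):=Ux+Vp(\mu,x)+f-\mu r .$$

**Step 1.** Solve $G'_x(\mu_k,x^k)\,d^k=-G(\mu_k,x^k)$.

**Step 2.** Round $x^k+d^k$ to a point $x^{k+1}$ at distance at most $\tau\mu_k/(4\omega)$.

**Step 3.** Put $\mu_{k+1}:=(1-\theta)\mu_k$, increase $k$ by one and return to Step 1.

**Proposition 5.1** *Under Assumption 5.1,*

$$\|x^k-x^*\|\le3\beta\omega N\mu_0\Big(1-\frac1{8N\omega^2\beta^2}\Big)^k .$$

*For rational data, $x^*$ can be computed exactly in time polynomial in the input size, $\beta$ and $\omega$.*

**Proof.** We have $\|r\|\le1+\omega\sqrt N/2$, so $G$ is Lipschitz in $\mu$ with constant $2\omega N$. It is Lipschitz in $x$ with constant $\omega$.

We claim that $\|G(\mu_k,x^k)\|\le\tau\mu_k$. This holds for $k=0$, because $G(\mu_0,0)=0$. If it holds for $k$, then $\|d^k\|\le\beta\tau\mu_k$ and

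$$\|G(\mu_k,x^k+d^k)\|\le\frac{\omega\|d^k\|^2}{4\mu_k}\le\frac{\tau\mu_k}4 .$$

Steps 2 and 3 each add at most $\tau\mu_k/4$ to the residual. Since $\theta\le1/8$, the claim holds for $k+1$.

It follows that $\|E(x^k)\|=\|G(0,x^k)\|\le3\omega N\mu_k$. By (2.3), $\|x^k-x^*\|\le\beta\|E(x^k)\|$, which proves the estimate.

The point $x^*$ solves a rational linear system with a nonsingular matrix $U+VC$, where $C$ has entries $0$ and $1$. So $x^*$ has polynomial size, and continued fractions recover it from an approximation with polynomially many correct digits [9]. The iterates are bounded by the estimate just proved. Rounding to dyadic numbers in Step 2 therefore keeps their sizes polynomial. ∎

**Lemma 5.1** *Let $T$ be a $P_0$-matrix of order $N$ with $\|T\|\le1$, and let $0<\lambda\le1$. Then*

$$\|(\lambda I+T)^{-1}\|\le16N\lambda^{-N}.$$

**Proof.** First let $\lambda\le1-1/(2N)$. Consider the Blaschke factor

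$$Z:=(\lambda I+T)(I+\lambda T)^{-1}.$$

It is a contraction, because

$$\|(I+\lambda T)v\|^2-\|(\lambda I+T)v\|^2=(1-\lambda^2)(\|v\|^2-\|Tv\|^2)\ge0.$$

Let $e_k\ge0$ be the sum of the principal minors of $T$ of order $k$. Then

$$\det Z=\frac{\sum_ke_k\lambda^{N-k}}{\sum_ke_k\lambda^k}\ge\lambda^N .$$

All singular values of $Z$ are at most one, so the smallest is at least $\lambda^N$. From $Z^{-1}=\lambda I+(1-\lambda^2)(\lambda I+T)^{-1}$ we obtain

$$\|(\lambda I+T)^{-1}\|\le\frac{2\lambda^{-N}}{1-\lambda}\le4N\lambda^{-N}.$$

For general $\lambda$, put

$$s=\frac{\lambda}{2N},\qquad T'=\frac{T+sI}{1+s},\qquad\lambda'=\frac{\lambda-s}{1+s}.$$

The first case applies to $T'$ and $\lambda'$. Moreover $\lambda I+T=(1+s)(\lambda'I+T')$ and $(\lambda')^{-N}\le4\lambda^{-N}$. ∎

For absolute value equations no norm bound is given, so we must find one scaling that serves all Newton matrices. We measure a resolvent by its maximum product walks and control the cycles by Lemma 2.3(ii). This device is due to Ma, Végh and Vladu [15], who use it to construct a changing norm along the central path.

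**Lemma 5.2** *Let $\rho_0^S(A)\le\rho$, where $0<\rho\le1/2$, and put $\gamma:=24\rho$. There is a positive diagonal matrix $D$ such that $\tilde A:=D^{-1}AD$ satisfies $|\tilde A_{ij}|\le\gamma$ for all $i,j$, and*

$$\|(I-\tilde A\Delta)^{-1}\|\le1+N\gamma\,e^{3N\gamma}$$

*for every diagonal $\Delta$ with $\|\Delta\|\le1$. For rational $A$ and $\rho$, such a $D$ can be computed in polynomial time.*

**Proof.** For $\|\Delta\|\le1$, put $R=R(\Delta):=(I-A\Delta)^{-1}A$. For diagonal $\Delta'$,

$$I-R\Delta'=(I-A\Delta)^{-1}\big(I-A(\Delta+\Delta')\big).$$

This is nonsingular when $\|\Delta'\|<1/\rho-1$. Hence $\rho_0^S(R)\le2\rho$.

Give the arc $(i,j)$ the weight $|R_{ij}|/\gamma$. Give a walk the product of the weights of its arcs, the empty walk having weight one. By Lemma 2.3(ii), a cycle of length $l$ has weight at most $2^{-l}$. The same holds for closed walks, since they decompose into cycles. So the maximum weight $W(\Delta)\ge1$ of a walk is attained on a simple path, and it depends continuously on $\Delta$.

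For $\Delta=0$, let $\pi_i$ be the maximum weight of a walk starting at $i$. These numbers can be computed by the Bellman–Ford recursion, and they satisfy $|A_{ij}|\pi_j\le\gamma\pi_i$. Take $D=\operatorname{diag}(\pi)$. Since $\rho_0^S(\tilde A)=\rho_0^S(A)$, we may replace $A$ by $\tilde A$, and then $W(0)=1$.

We now estimate how fast $W$ can grow. Let $\Delta=\operatorname{diag}(\delta_1,\dots,\delta_N)$. Fix a path $v_0,\dots,v_l$, and let

$$P(\Delta):=\prod_{s=0}^{l-1}\frac{R_{v_sv_{s+1}}}{\gamma}$$

be its signed weight. Since $\partial R_{ij}/\partial\delta_k=R_{ik}R_{kj}$, we have

$$\Big|\frac{\partial P}{\partial\delta_k}\Big|\le\gamma\sum_{s=0}^{l-1}\alpha_s\alpha'_s .$$

Here $\alpha_s$ is the weight of the walk $v_0,\dots,v_s,k$, and $\alpha_s'$ is the weight of the walk $k,v_{s+1},\dots,v_l$.

Every product $\alpha_s\alpha'_t$ is the weight of a walk, so it is at most $W$. If $t<s$, this walk consists of the original path together with the closed walk $v_{t+1},\dots,v_s,k,v_{t+1}$. In that case $\alpha_s\alpha'_t\le2^{-(s-t+1)}W$.

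The numbers $\xi_s:=\alpha_s\alpha'_s/W\in[0,1]$ therefore satisfy

$$\xi_s\xi_t=\frac{(\alpha_s\alpha'_t)(\alpha_t\alpha'_s)}{W^2}\le2^{-|s-t|-1}\qquad(s\ne t).$$

For $j\ge2$, two of the $j$ largest of these numbers have indices that differ by at least $j-1$. So the $j$-th largest is at most $2^{-j/2}$, and

$$\sum_s\xi_s\le1+\sum_{j\ge2}2^{-j/2}<3 .$$

Thus $|\partial P/\partial\delta_k|\le3\gamma W$, whatever the length of the path.

Integrate along the segment from $0$ to $\Delta$, and take the maximum over all paths. This gives

$$W(t\Delta)\le1+3N\gamma\int_0^tW(s\Delta)\,ds,\qquad0\le t\le1 .$$

By Gronwall's inequality, $W(\Delta)\le e^{3N\gamma}$. Hence $|R_{ij}|\le\gamma e^{3N\gamma}$ for all $i,j$. The lemma follows from $(I-A\Delta)^{-1}=I+R\Delta$. ∎

**Theorem 5.1** *Let the data be rational and of order $N$.*

*(i) Suppose that $M$ is a $P_0$-matrix, $\|M\|\le1$ and $0<\lambda\le1$. Then BVIP$(M+\lambda I,q,X)$ can be solved exactly in time polynomial in the input size and $\lambda^{-N}$. This is polynomial time if $1-\lambda=O(\log N/N)$ and $\lambda\ge1/2$.*

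*(ii) Suppose that a rational $\rho\in(0,1/2]$ with $\rho_0^S(A)\le\rho$ is given. Then (1.3) can be solved exactly in time polynomial in the input size and $e^{N\rho}$. This is polynomial time if $\rho=O(\log N/N)$.*

**Proof.** Both problems have solutions, by Lemma 2.1 and the proof of Theorem 4.1.

(i) For diagonal $0\le C\le I$, the matrix $MC$ is a $P_0$-matrix of norm at most one. By Lemma 5.1, Assumption 5.1 holds with $\omega=2$ and $\beta=\lceil16N\lambda^{-N}\rceil$.

(ii) With $D$ from Lemma 5.2, the substitution $z=Dx$ turns (1.3) into $x=\tilde A|x|+D^{-1}c$. For this equation, $U+VC=I-\tilde A(2C-I)$. So Assumption 5.1 holds with $\omega=O(N)$ and $\beta=O(Ne^{72N\rho})$.

In both cases Proposition 5.1 completes the proof. ∎

## 6 CONCLUSIONS

For affine problems, the assumption of a $P_0$-function with a nonempty and bounded solution set leads to exactly the complexity of the P-LCP, up to polynomial reductions. After the normalization $\|M\|\le1$, no fixed regularization parameter below one lowers this complexity. Neither do sparsity and small entries. Polynomial time is reached when $N(1-\lambda)$, or $N\rho_0^S(A)$, is logarithmic in $N$. It cannot be extended to any fixed positive power of $N$ unless the whole P-LCP can be solved in polynomial time.

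The accuracy in Theorem 4.1 is measured by the distance to the solution, whereas implementations such as that of [23] stop when the residual is small. Our networks amplify small residuals, so the reduction does not apply to that stopping rule. We do not know whether every affine $P_0$ problem on the cube with $\|M\|\le1$ can be solved to residual $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$.
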